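# Dispersed Bits

Claude

*Autonomous unpublished manuscript*

## The Communication Cost of Economies of Scope in Gaussian Linear Prediction

**Abstract**

Merging datasets that record different covariates on the same individuals creates economies of scope. This paper bounds how much of that gain separate firms can obtain by exchanging messages. The setting is the Gaussian linear model of Rizzi (2025), with independent covariates and irreducible noise $\sigma^2>0$. Each of $m\ge2$ firms holds an equal and growing block of covariates, the sample size $N$ is proportional to the total number of covariates, and $m$ may grow. There are two asymptotic findings. (i) Any fixed share $\phi\in(0,1)$ of the gain costs order $mN$ bits. The lower bound allows arbitrary interaction, asks for only one forecast, and makes every firm's regression summaries public for free. (ii) If observations per covariate then tend to infinity, the cost per firm and individual converges to $\frac12\log_2\big(1+\frac{\sigma^2}{s}\frac{\phi}{1-\phi}\big)$ bits, where $s$ is the residual noise of a stand-alone firm. Two rounds of messages attain this cost. With $o(mN)$ bits, all firms agree in the limit on a forecast that contains none of the economies of scope.

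JEL Classification: C11, D83, G14, L40.

Keywords: Value of Data, Economies of Scope, Communication Complexity, Information Aggregation.

## 1 Introduction

A firm that acquires another firm's covariates learns more from the covariates it already had, because the new ones remove noise from its regression. Rizzi (2025) derives these economies of scope in a Bayesian model and shows that they push data toward a single owner. That paper suggests that access remedies and federated learning can preserve the gain. It ends by asking, after Hayek (1945), whether centralized prediction replaces or complements the market.

Both points turn on how much must be communicated to obtain the gain without a merger. A forecast is one number, so one might hope that a few prices or a short conversation would be enough to compute it.

I show that they are not. There are $m$ firms, each holding an equal, growing block of independent Gaussian covariates on the same $N$ individuals. Coefficients have a Gaussian prior, some outcome noise is irreducible, and $N$ is proportional to the number of covariates. The firms want to forecast the outcome of one known target. They share past outcomes, the target's covariates and their own regression summaries for free, and they may then follow any interactive protocol. Three asymptotic results follow.

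First, *the value of communication has an explicit ceiling*. A stand-alone firm faces residual noise $s$, of which $\sigma^2$ is irreducible. With $bmN$ bits, the firms do no better than if each ran its stand-alone regression with noise $s_b$, where

$$\frac1{s_b}=\frac{4^{-b}}{s}+\frac{1-4^{-b}}{\sigma^2}.$$

Second, *the ceiling has the right order*. At every ratio of observations to covariates, any fixed share of the economies of scope strictly between zero and one costs order $mN$ bits.

Third, *the ceiling is exact when observations are abundant*. As that ratio tends to infinity, a two-round protocol attains the same share of the gain, for every budget and every number of firms.

I apply these results to data pools and prediction markets. Pooling fitted models or regression summaries yields none of the gain. With one covariate per firm, and a number of firms that is a power of two, a positive share requires communication proportional to the size of the whole database. In a market with Gaussian noise traders, it requires informed squared trading volume of order $N$.

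**Roadmap.** Section 2 sets out the model. Section 3 states the bound and the protocols. Section 4 gives the applications and Section 5 concludes. Appendix A contains the proofs.

**Related Literature.** The model and the economies of scope are due to Rizzi (2025), who compares separate and merged ownership. I study the arrangements in between. One of these is a market in which a buyer combines separately trained models, as in Dasaratha, Ortner, and Zhu (2025). Measuring a decentralized mechanism by its communication follows Nisan and Segal (2006).

The closest technical work concerns estimation from split covariates. Hadar et al. (2019) find the sharp minimax constant for two parties who interactively estimate one correlation from unlimited samples. Their local upper and lower bounds differ when the correlation is nonzero. Their result also implies the Gap-Hamming bound of Chakrabarti and Regev (2012). Rahmani, Yassaee, and Aref (2025) obtain rates for covariance matrices up to logarithmic factors, including an interactive result for two parties. Chen and Zhang (2026) show that feature-distributed sparse regression at the usual statistical precision has minimax cost of order $mN\log N$, under arbitrary interaction through a server. Woodruff and Zhang (2012) prove bounds proportional to the number of parties for frequency moments. Auddy, Cai, and Chakraborty (2026) study interaction under differential privacy.

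Relative to this work, Theorem 1 bounds the whole trade-off between bits and Bayes error for any number of parties, with the dimension proportional to the sample size. It counts each broadcast only once, and its constant is sharp in the observation-rich limit. The proof borrows three ideas. Like Hadar et al. (2019), it uses the van Trees inequality (Gill and Levit 1995). It uses the maximum-entropy bound of rate-distortion theory. It also introduces an auxiliary variable that makes the parties conditionally independent, as in Ozarow (1980) and Wagner and Anantharam (2008). The optimal protocol is a form of estimation from compressed data (Zhang and Berger 1988).

Finally, Bayesian agents can agree quickly (Aaronson 2005), but they may agree without pooling what they know, as in the parity example of Geanakoplos and Polemarchakis (1982). Ostrovsky (2012), Kong and Schoenebeck (2023), Frongillo, Neyman, and Waggoner (2023) and Collina et al. (2025) give conditions under which trade or agreement does aggregate information. Corollary 2 shows that false consensus arises in ordinary Gaussian regression and survives every conversation of $o(mN)$ bits.

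## 2 Model Setup

### 2.1 Data-Generating Process

There are $m\ge2$ firms with $d$ covariates each, and $Z=md$. Firm $i$ holds the $N\times d$ matrix $X_i$. With $X=(X_1,\dots,X_m)$, the training outcomes and the target outcome are

$$y=X\beta+u,\qquad y_0=x^\top\beta+u_0 .$$

The entries of $X$ and $x$ are $\mathcal N(0,1)$. The entries of $u$, and $u_0$, are $\mathcal N(0,\sigma^2)$ with $\sigma^2\in(0,1)$. The entries of $\beta$ are $\mathcal N(0,1/\lambda)$, where $\lambda=Z/h$ and $h=1-\sigma^2$. All these entries are independent, so $\operatorname{Var}y_0=1$. Up to a rescaling of the covariates, this is the model of Rizzi (2025). I write $x_i$ and $\beta_i$ for the blocks of firm $i$.

**Assumption 1** (Proportional growth). *The noise $\sigma^2$ is fixed, $d\to\infty$, $N/Z\to n\in(0,\infty)$, and $1/m\to t\in[0,1/2]$.*

The case $t=0$ has a growing number of firms. The block size may grow arbitrarily slowly.

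### 2.2 Observed Data and Protocols

The ***summary*** of firm $i$ is $S_i=(X_i^\top X_i,\,X_i^\top y)$. Everyone observes the ***public information***

$$G=(y,\,x,\,S_1,\dots,S_m,\,\zeta),$$

where $\zeta$ is an independent public randomization device.

**Definition 1.** A ***protocol*** is a finite sequence of public messages $\Pi=(M_1,M_2,\dots)$, with $M_\ell$ sent by a firm $i_\ell$. Conditional on all primitives and earlier messages, $M_\ell$ has a density, with respect to a fixed $\sigma$-finite measure, that depends only on $(X_{i_\ell},G,M_{<\ell})$. The ***disclosure*** and the ***value*** of the protocol are

$$B=I(X;\Pi\mid G),\qquad V(\Pi)=1-\mathbb E\big(y_0-\mathbb E[y_0\mid G,\Pi]\big)^2,$$

where $I$ is mutual information in bits.

There is no limit on computation or on the number of rounds. A firm can pass by sending a constant, so the speaker may depend on the public history. Private randomization is covered by integrating it out.

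For binary messages in a prefix-free code, $B$ is at most the expected number of bits sent. The lower bounds below concern $B$, while the protocols I construct are binary and are charged for their expected length. The results therefore hold for both measures of cost.

### 2.3 Benchmarks

For a noise level $v>0$, let $\mathcal I(n,t;v)$ be the unique solution in $(0,1)$ of

$$\mathcal I=\frac{n}{n+v/h+t(1-\mathcal I)}.\tag{1}$$

This is the high-dimensional information of Rizzi (2025). Proposition 3 there has $v$ in place of $v/h$. The factor $1/h$ is required by that paper's covariate variance $h/Z$, and I derive (1) in Appendix A.

A stand-alone firm faces residual noise $s_m=1-h/m$, which tends to $s=1-th$. Define

$$R_i(v)=\big(\lambda\,\mathrm{Id}+X_i^\top X_i/v\big)^{-1},\qquad \hat\beta_i=R_i(s_m)X_i^\top y/s_m,\qquad P=\sum_i x_i^\top\hat\beta_i .$$

The ***additive forecast*** $P$ is the sum of the stand-alone ridge forecasts. It is a function of $G$.

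**Lemma 1** (Separate and merged values). *Under Assumption 1, the value $1-\mathbb E(y_0-P)^2$ of the additive forecast and the value of a merged firm that observes $(X,G)$ converge, respectively, to*

$$V^{\rm sep}=h\,\mathcal I(n,t;s),\qquad V^{\rm mer}=h\,\mathcal I(n,1;\sigma^2).$$

*The **economies of scope** $V^{\rm mer}-V^{\rm sep}$ are strictly positive and decreasing in $t$.*

## 3 The Value of Communication

Let

$$W(j)=h\,\mathcal I\Big(n,t;\frac1{1/s+j}\Big),\qquad J=\frac1{\sigma^2}-\frac1s .$$

Thus $W(j)$ is the total value of the separate firms when the precision of each firm's residual is raised by $j$, and $W(0)=V^{\rm sep}$. The number $J$ is the gain in precision from removing all the noise due to other firms' covariates.

### 3.1 A Bound for All Protocols

**Theorem 1** (Ceiling). *Under Assumption 1, every sequence of protocols with $\limsup B/(mN)\le b<\infty$ satisfies*

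$$\limsup V(\Pi)\le W\big((1-4^{-b})J\big)\le V^{\rm sep}+\frac{h^2\ln2}{2\sigma^2}\,b .$$

Firm $i$'s forecast is a weighted sum of the $N$ training outcomes. Call the weights its *influence vector*. The part of its error caused by firm $k$ is the inner product of this vector with firm $k$'s *contribution* $X_k\beta_k$. To learn that inner product, the firms must describe one vector or the other, and each bit per coordinate divides the remaining variance by at most four.

A bit about firm $i$'s influence vector helps with the $m-1$ pairs $(i,k)$. A bit about its contribution helps with the $m-1$ pairs $(k,i)$. However the bits are allocated, the average ordered pair receives at most $B/m$ of them. The main difficulty is that the firms' contributions are dependent once $y$ is known. The proof removes this dependence without weakening the bound.

### 3.2 Two Protocols

Define $J_n<J$ by

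$$\frac1{J_n}=\frac1J+\frac1n\Big(\frac{s^2}{(1-t)h^2}+st\Big).$$

**Theorem 2** (Two rounds). *Under Assumption 1, for every $b>0$ there are two-round protocols that send at most $bmN$ bits and satisfy*

$$\liminf V(\Pi)\ge W\big((1-4^{-b})J_n\big).$$

In the first round, each firm broadcasts a compressed influence vector. In the second, each firm replies with one number. Almost the entire budget is spent on telling the other firms which individuals matter for one's own forecast.

The bounds in Theorems 1 and 2 differ only through $J_n$ and $J$. With $\sigma^2=1/2$, $t=0$ and $n=100$, for example, $J/J_n=1.04$.

More rounds allow the firms to approach the merged value at any $n$. The next protocol is a standard one, gradient descent with randomized rounding (compare Alistarh et al. 2017).

**Proposition 1** (Many rounds). *Under Assumption 1, for every $\varepsilon>0$ there is a finite $b$, depending only on $(n,\sigma^2,\varepsilon)$, and there are protocols of expected length at most $bmN$ with $\liminf V(\Pi)\ge V^{\rm mer}-\varepsilon$.*

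### 3.3 The Cost of Economies of Scope

Fix a sequence satisfying Assumption 1. Let $V^*(b)$ be the supremum of $V(\Pi)$ over protocols with $B\le bmN$. Let $\underline\phi_n(b)$ and $\overline\phi_n(b)$ be the lower and upper limits, along the sequence, of the share

$$\frac{V^*(b)-V^{\rm sep}}{V^{\rm mer}-V^{\rm sep}} .$$

**Theorem 3** (Cost of economies of scope). *Under Assumption 1:*

1. *For every $n$ and $\phi\in(0,1)$ there are $0<b_1<b_2<\infty$, depending only on $(n,\sigma^2,\phi)$, such that $\overline\phi_n(b_1)<\phi<\underline\phi_n(b_2)$.*
2. *For fixed $t$, $\sigma^2$ and $b\ge0$,*

$$\lim_{n\to\infty}\underline\phi_n(b)=\lim_{n\to\infty}\overline\phi_n(b)=\frac{(4^b-1)s}{(4^b-1)s+\sigma^2}.$$

Part 2 covers the observation-rich regime in which Rizzi (2025) studies acquisitions and pools. Inverting the formula, a share $\phi$ costs

$$b(\phi)=\frac12\log_2\Big(1+\frac{\sigma^2}{s}\,\frac{\phi}{1-\phi}\Big)\tag{2}$$

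bits per firm and individual. With $\sigma^2=1/2$ and $t=0$, half of the gain costs $0.29$ bits and nine tenths cost $1.23$ bits.

## 4 Applications

### 4.1 Data Pools and Access Remedies

Consider a pool in which firms exchange summaries, ridge models or stand-alone Bayesian forecasts. All of these are functions of $G$. For the Bayesian forecasts, this holds because firm $i$'s likelihood depends on its data only through $|y-X_i\beta_i|^2$. Such a pool has $B=0$, so by Theorem 1 its limiting value is at most $V^{\rm sep}$.

An access remedy can therefore preserve economies of scope only if its traffic grows with the number of individuals and with the number of data holders. The cost is highest when ownership is fully dispersed.

**Corollary 1** (One covariate per firm). *Let $d=1$, let $m=Z\to\infty$ through powers of two, and let $N/Z\to n\in(0,\infty)$ with $\sigma^2$ fixed. If $B=o(NZ)$, then $V(\Pi)\to h\,\mathcal I(n,0;1)$, the limiting value of the additive forecast.*

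Improving a single forecast by any fixed amount then takes a number of bits proportional to the number of entries in the database.

### 4.2 Prediction Markets

The absence of disagreement among firms does not indicate that their data have been aggregated.

**Corollary 2** (False consensus). *Under Assumption 1, if $B=o(mN)$, then*

$$\max_i\ \mathbb E\big(\mathbb E[y_0\mid G,\Pi,X_i]-P\big)^2\to0,$$

*whereas $\mathbb E\big(\mathbb E[y_0\mid G,X]-P\big)^2\to V^{\rm mer}-V^{\rm sep}>0$.*

Each firm, using all of its own data and the whole conversation, regards $P$ as asymptotically the correct price of a claim to $y_0$. A merged firm regards the same claim as mispriced.

The bound also applies when orders are real numbers. Consider finitely many trading rounds with the order flow of Kyle (1985). In round $\ell$, firm $i$ submits an order $o_{i\ell}$ based on $X_i$, $G$ and past flows. The market observes $\sum_i o_{i\ell}$ plus independent $\mathcal N(0,1)$ noise trade. The closing price is any function of $G$ and the flows.

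**Corollary 3** (Trading volume). *Under Assumption 1, if $\limsup N^{-1}\sum_{i,\ell}\mathbb E\,o_{i\ell}^2\le\tau<\infty$, then*

$$\limsup\big[1-\mathbb E(y_0-\text{closing price})^2\big]\le W\big((1-e^{-\tau})J\big).$$

The result holds for all strategies, in or out of equilibrium. Informed squared volume must be of order $N$, in units of one round's noise variance, before the price reflects any fixed share of the economies of scope.

## 5 Conclusion

In the symmetric Gaussian model, the sum of the firms' stand-alone values can be decentralized with one number per firm. Any fixed share of the remaining value takes order $mN$ bits. Equation (2) gives the exact cost in the observation-rich limit.

I have not determined the exact frontier at finite $n$. The proof of Theorem 1 conditions on the coefficients, and its ceiling exceeds $V^{\rm mer}$ when $b$ is large. The results also leave open unequal firms, correlated covariates and the noiseless case. Finally, the protocols assume cooperation. Incentive constraints leave the ceiling valid but may prevent firms from reaching it.

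## A Proofs

Since $u_0$ is independent of everything else, a forecast $\hat y$ has value $h-\mathbb E(x^\top\beta-\hat y)^2$.

I use the following ***rounding fact*** repeatedly. A real variable whose fourth moment is bounded by a power of $N$ can be sent in $O(\log N)$ bits with $L^2$ error at most $N^{-2}$. It suffices to truncate at a large power of $N$ and round to a grid of mesh $N^{-3}$.

### A.1 Benchmarks

I use the Marchenko–Pastur theorem in the following form (Bai and Silverstein 2010, Chapter 3). If $d/Z\to t\in(0,1]$ and $N/Z\to n$, the empirical spectral distribution of $X_i^\top X_i/Z$ converges weakly in probability to a law $\nu$ on $[0,\infty)$. Its transform $g(r)=\int(a+r)^{-1}d\nu(a)$ satisfies

$$1-rg=\frac{ng}{1+tg},\qquad r>0 .$$

For $t=0$ the same statement holds with $\nu$ the point mass at $n$, because $d^{-1}\mathbb E\|X_i^\top X_i/N-\mathrm{Id}\|_F^2=(d+1)/N\to0$. Setting $r=v/h$ and $\mathcal I=1-rg$ gives (1).

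Let $K_i(v)=X_iR_i(v)^2X_i^\top$. The integrands below are bounded and continuous, so in probability and in mean,

$$m\operatorname{tr}R_i(v)\to L(v)\equiv\int\frac{d\nu(a)}{1/h+a/v}=h\big(1-\mathcal I(n,t;v)\big),\tag{3}$$

$$m\operatorname{tr}K_i(v)\to Q(v)\equiv\int\frac{a\,d\nu(a)}{(1/h+a/v)^2}.\tag{4}$$

These limits also hold along convergent sequences of noise levels. Since $a/(1/h+a/v)^2\le hv/4$,

$$Q(v)\le hv/4,\qquad\|K_i(v)\|\le hv/(4Z).\tag{5}$$

***Proof of Lemma 1.*** The residual $r_i=y-X_i\beta_i$ is independent of $(X_i,\beta_i)$, is centered, and has covariance $s_m\mathrm{Id}$. The error $\epsilon_i=\beta_i-\hat\beta_i$ equals $R_i(s_m)(\lambda\beta_i-X_i^\top r_i/s_m)$. Hence

$$\mathbb E[\epsilon_i\epsilon_i^\top\mid X_i]=R_i(s_m).\tag{6}$$

Therefore $\mathbb E(x^\top\beta-P)^2=m\,\mathbb E\operatorname{tr}R_1(s_m)\to L(s)$.

Given $(X,G)$, the vector $\beta$ is Gaussian with precision and mean

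$$\Omega=\lambda\,\mathrm{Id}+X^\top X/\sigma^2,\qquad\bar\beta=\Omega^{-1}X^\top y/\sigma^2 .$$

The merged firm's error is $\mathbb E\operatorname{tr}\Omega^{-1}$, and (3) with a single block gives $V^{\rm mer}$.

Both values have the form $h\mathcal I$, where $\mathcal I$ is a root of $\mathcal I(n+1/h-t'\mathcal I)-n$. Here $t'=t$ for separate firms and $t'=1$ for the merger. This expression is concave in $\mathcal I$, negative at $0$, positive at $1$, and strictly decreasing in $t'$ for $\mathcal I>0$. Its root in $(0,1)$ is therefore strictly increasing in $t'$. □

### A.2 Two Auxiliary Lemmas

The first lemma is the standard product property of protocols. Let $f_k(X_k,G,\Pi)$ be the product of the densities of firm $k$'s messages, and let

$$B_k=\sum_{\ell:\,i_\ell=k}I(X_k;M_\ell\mid G,M_{<\ell}).$$

By the chain rule, $\sum_kB_k=B$.

**Lemma 2.** *Let $H$ be a random element that determines $G$. Suppose that $\Pi$ is independent of $H$ given $(X,G)$, and that $X_1,\dots,X_m$ are independent given $H$. Then they are independent given $(H,\Pi)$. The law of $X_k$ given $(H,\Pi)$ is its law given $H$, reweighted by $f_k$. Moreover, $I(X_k;\Pi\mid H)\le B_k$.*

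*Proof.* The likelihood of $\Pi$ is $\prod_kf_k$, so the first two claims follow from Bayes' rule. They also hold for every initial segment of $\Pi$.

Expand $I(X_k;\Pi\mid H)=\sum_\ell I(X_k;M_\ell\mid H,M_{<\ell})$. Terms with $i_\ell\ne k$ vanish by conditional independence. Each remaining term is at most

$$I(X_k,H;M_\ell\mid G,M_{<\ell})=I(X_k;M_\ell\mid G,M_{<\ell}).\qquad\square$$

The second lemma is a maximum-entropy bound. It is stated for spheres because the summaries reveal the lengths of the relevant vectors.

**Lemma 3.** *Let $N\ge4$, and let $E_1,E_2\subset\mathbb R^N$ be subspaces of dimension $N-2$. Let $\omega_1,\omega_2$ be independent and uniform on their unit spheres. Suppose they are also independent given a random element $T$. With $\Gamma_k=\operatorname{Cov}(\omega_k\mid T)$,*

$$N\,\mathbb E\operatorname{tr}(\Gamma_1\Gamma_2)\ge4^{-[I(\omega_1;T)+I(\omega_2;T)]/N}-\frac6N .$$

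*Proof.* Write $I_k=I(\omega_k;T)$, which we may assume finite. Let $a_k=\chi_k\omega_k+\gamma_k$, where $\chi_k$ has the chi distribution with $N-2$ degrees of freedom and $\gamma_k$ is standard Gaussian on $E_k^\perp$. Draw these four variables independently of each other and of everything else. Then $a_1,a_2$ are standard Gaussian in $\mathbb R^N$ and independent, both unconditionally and given $T$.

Let $C_k=\operatorname{Cov}(a_k\mid T)$. Gaussian laws maximize entropy for a given covariance, so

$$-\tfrac12\,\mathbb E\log_2\det C_k\le I(a_k;T)\le I_k .$$

The arithmetic–geometric mean inequality gives $\operatorname{tr}(C_1C_2)\ge N(\det C_1\det C_2)^{1/N}$. By Jensen's inequality,

$$\mathbb E\operatorname{tr}(C_1C_2)\ge N\,4^{-(I_1+I_2)/N}.\tag{7}$$

Let $\kappa=\mathbb E\chi_k$. The Gaussian Poincaré inequality gives $\operatorname{Var}\chi_k\le1$, so $N-3\le\kappa^2\le N-2$. Put $F_k=\mathbb E[\omega_k\omega_k^\top\mid T]$ and $\Delta_k=(\operatorname{Var}\chi_k)F_k+\mathsf P_{E_k^\perp}$, where $\mathsf P$ denotes orthogonal projection. Then

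$$C_k=\kappa^2\Gamma_k+\Delta_k,\qquad\mathbb E[a_ka_k^\top\mid T]=\kappa^2F_k+\Delta_k .$$

Expand the products and use $\Gamma_k\preceq F_k$ and $\Delta_k\succeq0$. This yields

$$\begin{aligned}\mathbb E\operatorname{tr}(C_1C_2)-\kappa^4\,\mathbb E\operatorname{tr}(\Gamma_1\Gamma_2)&\le\mathbb E\langle a_1,a_2\rangle^2-\kappa^4\,\mathbb E\langle\omega_1,\omega_2\rangle^2\\&=N-\frac{\kappa^4\operatorname{tr}(\mathsf P_{E_1}\mathsf P_{E_2})}{(N-2)^2}\\&\le N-(N-4)\Big(1-\frac2{N-2}\Big)\le6 .\end{aligned}$$

Combine this with (7) and $\kappa^4\le N^2$. □

### A.3 Proof of Theorem 1

Let $v=s_b$, so that $1/v=1/s+(1-4^{-b})J$ and $1/\sigma^2-1/v=4^{-b}J$. Write $R_i$, $K_i$, $L$ and $Q$ for the objects of Section A.1 at this $v$. Define

$$w_i=R_ix_i,\qquad p_i=X_iw_i,\qquad z_i=X_i\beta_i,\qquad h_i=|\beta_i|^2 .$$

The vector $w=(w_1,\dots,w_m)$ is a function of $G$.

**Step 1: A van Trees inequality.** Let $e=x^\top\beta-\mathbb E[x^\top\beta\mid G,\Pi]$ and

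$$U=w^\top\Omega(\beta-\bar\beta)=\lambda w^\top\beta-\frac1{\sigma^2}\sum_i\langle p_i,u\rangle .$$

Given $(X,G,\Pi)$, the law of $\beta$ is $\mathcal N(\bar\beta,\Omega^{-1})$. Hence $\mathbb E[eU]=\mathbb E[x^\top w]\to L$ and $\mathbb EU^2=\mathbb E[w^\top\Omega w]$. The blocks $x_i$ are centered and independent of each other and of $X$, so the off-diagonal blocks of $\Omega$ contribute nothing. By (3) and (4),

$$\mathbb EU^2=\mathbb E[x^\top w]+\Big(\frac1{\sigma^2}-\frac1v\Big)\sum_i\mathbb E|p_i|^2\to L+4^{-b}JQ .$$

Let $H_0=(\beta,z_1,\dots,z_m,G)$. The error $e$ is a function of $(H_0,\Pi)$. By Cauchy–Schwarz,

$$(\mathbb E[eU])^2\le\mathbb Ee^2\cdot\big(\mathbb EU^2-\mathbb E\operatorname{Var}(U\mid H_0,\Pi)\big).$$

It therefore suffices to prove

$$\liminf\mathbb E\operatorname{Var}(U\mid H_0,\Pi)\ge4^{-b}JQ.\tag{8}$$

Indeed, (8) gives $\liminf\mathbb Ee^2\ge L$, and $h-L=W((1-4^{-b})J)$.

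**Step 2: Conditioning on all contributions.** Write $X_k=z_k\beta_k^\top/h_k+\tilde X_k$. Given $\beta$, the matrices $\tilde X_k$ are independent of each other and of $(z_1,\dots,z_m,u,x,\zeta)$. Their laws are invariant under orthogonal maps of $\mathbb R^N$.

Thus the $X_k$ are independent given $(\beta,z_1,\dots,z_m,y,x,\zeta)$. Under this conditioning, $S_k$ is a function of $X_k$ alone, and it is unchanged by orthogonal maps that fix $y$. It follows that the $X_k$ are independent given $H_0$. The conditional law $\mu_k$ of $X_k$ depends only on $(\beta_k,z_k,y,S_k)$, and it is invariant under orthogonal maps that fix $y$ and $z_k$.

Let $\mu_k^\Pi$ be $\mu_k$ reweighted by $f_k$, and let $C_k$ be the covariance of $p_k$ under $\mu_k^\Pi$. The vectors $w$, $\beta$ and $u$ are functions of $H_0$. By Lemma 2,

$$\operatorname{Var}(U\mid H_0,\Pi)=\sigma^{-4}\sum_iu^\top C_iu .\tag{9}$$

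Define $A_k=I(X_k;\Pi\mid H_0)$. This is the expected Kullback–Leibler divergence of $\mu_k^\Pi$ from $\mu_k$.

**Step 3: Decoupling the other firms.** Fix $i$, and put $\bar h=\sum_{k\ne i}h_k$ and $\bar s=\sigma^2+\bar h$. Given $(\beta,y,z_i)$, the vectors $(z_k)_{k\ne i}$ are jointly Gaussian with means $(h_k/\bar s)(y-z_i)$. Their $N$ coordinates are independent, each with covariance

$$h_k\mathbf 1_{k=l}-\frac{h_kh_l}{\bar s}=\frac{\sigma^2h_k}{\bar s}\mathbf 1_{k=l}+\frac{\bar h\,h_k\mathbf 1_{k=l}-h_kh_l}{\bar s}.$$

The last matrix is positive semidefinite by Cauchy–Schwarz. On an enlarged probability space we may therefore write

$$z_k=c_k+g_k\qquad(k\ne i),$$

where, given $(\beta,y,z_i,c)$, the $g_k$ are independent with laws $\mathcal N(0,(\sigma^2h_k/\bar s)\mathrm{Id})$. Here $c=(c_k)_{k\ne i}$ is conditionally Gaussian, with the above means and the last matrix as its covariance. We draw it from its conditional law given $(\beta,y,z_1,\dots,z_m)$, independently of everything else. The rows of the last matrix sum to zero, so $c$ carries no further information about $\sum_{k\ne i}z_k$. This is why the decoupling costs nothing.

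Let

$$H_i=\big(\beta,\ z_i,\ c,\ G,\ (\langle z_k,c_k\rangle)_{k\ne i}\big).$$

The $X_k$ are independent given $(\beta,z_i,c,y,x,\zeta)$. Each remaining entry of $H_i$ is then a function of a single $X_k$. For $k\ne i$, that function is invariant under orthogonal maps that fix $y$ and $c_k$. Consequently:

- (a) Given $H_i$, the $X_k$ are independent and $X_i$ has law $\mu_i$.
- (b) For $k\ne i$, the law of $X_k$ given $H_i$ is invariant under orthogonal maps that fix $y$ and $c_k$.
- (c) For $k\ne i$, given $(H_i,z_k)$, the matrices remain independent and $X_k$ has law $\mu_k$.

By (a) and Lemma 2, $C_i=\operatorname{Cov}(p_i\mid H_i,\Pi)$, and the $z_k$ are independent given $(H_i,\Pi)$. Since $u=y-z_i-\sum_{k\ne i}z_k$,

$$\mathbb E[u^\top C_iu]\ge\sum_{k\ne i}\mathbb E\operatorname{tr}\big[\operatorname{Cov}(p_i\mid H_i,\Pi)\operatorname{Cov}(z_k\mid H_i,\Pi)\big].\tag{10}$$

**Step 4: One pair of firms.** The numbers $|p_i|$, $\langle p_i,y\rangle$ and $\langle p_i,z_i\rangle$ are functions of $(\beta,G)$. So are $|z_k|$ and $\langle z_k,y\rangle$. Almost surely, both $\{y,z_i\}$ and $\{y,c_k\}$ are linearly independent. By (a) and (b), conditional on $H_i$,

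$$p_i=\text{constant}+\rho_i\omega_i,\qquad z_k=\text{constant}+\rho_{ik}\omega_{ik}.$$

The lengths $\rho_i,\rho_{ik}$ are functions of $H_i$. The vectors $\omega_i,\omega_{ik}$ are independent and uniform on the unit spheres of $\{y,z_i\}^\perp$ and $\{y,c_k\}^\perp$. They remain independent given $\Pi$.

Let $T_{ik}$ be the sum of $I(\omega_i;\Pi)$ and $I(\omega_{ik};\Pi)$, computed under the conditional law given the realized $H_i$. Define

$$D_{ik}=\big(4^{-T_{ik}/N}-6/N\big)^+,\qquad\Lambda_{ik}=m\rho_i^2\cdot\frac{(m-1)\rho_{ik}^2}{N\sigma^4}.$$

Apply Lemma 3 conditionally on $H_i$. The traces in (10) are nonnegative, so (9) and (10) give

$$\mathbb E\operatorname{Var}(U\mid H_0,\Pi)\ge\frac1{m(m-1)}\sum_{i\ne k}\mathbb E[\Lambda_{ik}D_{ik}].\tag{11}$$

**Step 5: Counting information.** By (a), (c) and Lemma 2,

$$I(X_i;\Pi\mid H_i)=A_i,\qquad I(X_k;\Pi\mid H_i,z_k)=A_k .$$

Given $H_i$, the vector $z_k$ is a function of $X_k$. The chain rule and Lemma 2 then give

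$$I(z_k;\Pi\mid H_i)=I(X_k;\Pi\mid H_i)-A_k\le B_k-A_k .$$

Hence $\mathbb ET_{ik}\le A_i+B_k-A_k$. The terms $A_i$ and $A_k$ cancel in the sum over ordered pairs, so the average of $\mathbb ET_{ik}$ is at most $B/m$. By Jensen's inequality,

$$\frac1{m(m-1)}\sum_{i\ne k}\mathbb ED_{ik}\ge4^{-B/(mN)}-\frac6N .\tag{12}$$

**Step 6: The weights.** Given $(X,\beta,u)$, the vector $p_i$ has law $\mathcal N(0,K_i)$, and $K_i$ has rank at most $d$. By (5), the conditional variance of $m|p_i|^2$ is $2m^2\operatorname{tr}K_i^2=O(1/d)$. The projection of $p_i$ on the span of $y$ and $z_i$ has expected squared length $O(1/Z)$, again by (5). Together with (4), this shows that $m\rho_i^2\to Q$ in probability.

Next, $\rho_{ik}$ is the length of the projection of $g_k$ on $\{y,c_k\}^\perp$. So $\rho_{ik}^2$ is $\sigma^2h_k/\bar s$ times a chi-square variable with $N-2$ degrees of freedom. Since $mh_k\to h$ and $\bar s\to s$ in probability,

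$$\frac{(m-1)\rho_{ik}^2}{N\sigma^4}\to\frac{(1-t)h}{s\sigma^2}=J .$$

Thus $\Lambda_{ik}\to JQ$ in probability, and its law is the same for all pairs. Because $0\le D_{ik}\le1$,

$$\mathbb E[\Lambda_{ik}D_{ik}]\ge JQ\,\mathbb ED_{ik}-\mathbb E(JQ-\Lambda_{12})^+ .$$

The last term tends to zero by bounded convergence. Now (11) and (12) imply (8), which proves the first inequality of the theorem.

**Step 7: The linear bound.** By (3), $W$ is increasing and concave, with $W'(0)=Q(s)\le hs/4$. Also $sJ\le h/\sigma^2$ and $1-4^{-b}\le2b\ln2$. The second inequality follows. □

### A.4 Proof of Theorem 2

I construct protocols with $bmN+O(m\log N)$ bits that attain the stated value. Applying the construction at rates $b'<b$, and letting $b'\uparrow b$ slowly, then gives the theorem by continuity of $W$.

Let $\delta=1-4^{-b}$ and $j=\delta J_n$. Evaluate $R_i$ and $K_i$ at the noise level $(1/s_m+j)^{-1}$, and let $L$ and $Q$ be the limits in (3) and (4). Then $W(j)=h-L$. Put $p_i=X_iR_ix_i$, whose length is public.

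**Step 1: The first round.** For each firm, the public device draws $2^{\lfloor bN\rfloor}$ independent uniform unit vectors in $\mathbb R^N$. Firm $i$ announces the one with the largest cosine $\kappa$ to $p_i$. A spherical cap with cosine $a\in(0,1)$ has measure $(1-a^2)^{N/2+o(N)}$ (Shannon 1959). Hence $\kappa\to\sqrt\delta$ in probability.

Let $q_i$ be the announced vector multiplied by $|p_i|/\mathbb E\kappa$. By rotational symmetry, given $(X,\beta,u,x)$ it has mean $p_i$ and covariance

$$\frac{\operatorname{Var}\kappa}{(\mathbb E\kappa)^2}p_ip_i^\top+\frac{1-\mathbb E\kappa^2}{(\mathbb E\kappa)^2}\,\frac{|p_i|^2\mathrm{Id}-p_ip_i^\top}{N-1}\preceq o(1)\,p_ip_i^\top+\Big(\frac{1-\delta}\delta+o(1)\Big)\frac{|p_i|^2}N\mathrm{Id}.\tag{13}$$

**Step 2: The second round.** Let $\alpha=(s_m-\sigma^2)/s_m$ and

$$\psi_k=\frac{X_kX_k^\top y-d\,y}N,\qquad\xi_i=y-X_i\hat\beta_i-\frac1\alpha\sum_{k\ne i}\psi_k .$$

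Firm $k$ announces

$$\langle q_k,\,y-X_k\hat\beta_k\rangle-\frac1\alpha\sum_{i\ne k}\langle q_i,\psi_k\rangle .$$

By the rounding fact, this takes $O(\log N)$ bits per firm, with negligible total error. The announcements sum to $\sum_i\langle q_i,\xi_i\rangle$, and the forecast is

$$\hat y=P+j\sum_i\langle q_i,\xi_i\rangle .$$

Its error is $\sum_ie_i$, where $e_i=x_i^\top\epsilon_i-j\langle q_i,\xi_i\rangle$. Given $(X,\beta,u)$, the $e_i$ are independent and centered. So the mean squared error is $\sum_i\mathbb Ee_i^2$.

**Step 3: A Gaussian approximation.** I claim that

$$\xi_i=X_i\epsilon_i+\theta g+O(1),\qquad\theta^2\to\frac1J+\frac{s^2}{n(1-t)h^2}.\tag{14}$$

Here $\theta$ is deterministic, and $g$ is standard Gaussian and independent of $(\beta,X_i,y)$. The symbol $O(1)$ denotes a vector with bounded expected squared length. All these variables are jointly independent of $(x,\zeta)$.

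Let $\bar z=\sum_{k\ne i}X_k\beta_k$ and $\bar h=\sum_{k\ne i}|\beta_k|^2$. Rotating the other firms' columns gives

$$\sum_{k\ne i}X_kX_k^\top=\frac{\bar z\bar z^\top}{\bar h}+YY^\top,$$

where $Y$ is an $N\times(Z-d-1)$ standard Gaussian matrix independent of $(\beta,X_i,\bar z,u)$. Splitting $Y$ along $y$ and $y^\perp$ gives

$$YY^\top y=\chi^2y+\chi|y|\,\mathsf P_{y^\perp}g_1 .$$

The variable $\chi^2$ is chi-square with $Z-d-1$ degrees of freedom and $g_1$ is standard Gaussian. They are independent of each other and of $(\beta,X_i,\bar z,u)$. Thus

$$\sum_{k\ne i}\psi_k=\frac{\langle\bar z,y\rangle}{N\bar h}\bar z+\frac{\chi^2-(Z-d)}Ny+\frac{\chi|y|}N\mathsf P_{y^\perp}g_1 .$$

Recall that $Z-d\ge Z/2$ is of order $N$. By Gaussian and chi-square moments, the three scalar coefficients are within $O(N^{-1/2})$ in $L^4$ of $1$, $0$ and $\sqrt{(Z-d)/N}$. The three vectors have length $O(\sqrt N)$ in $L^4$. Therefore

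$$\sum_{k\ne i}\psi_k=\bar z+\sqrt{(Z-d)/N}\,g_1+O(1).$$

Since $y-X_i\hat\beta_i=X_i\epsilon_i+u+\bar z$,

$$\xi_i=X_i\epsilon_i+\Big(u-\frac{\sigma^2}{s_m-\sigma^2}\bar z\Big)-\frac1\alpha\sqrt{\frac{Z-d}N}\,g_1+O(1).$$

Let $g_2=(u-\sigma^2\bar z/\bar h)/\sqrt{\sigma^2+\sigma^4/\bar h}$. Given $\beta$, this vector is standard Gaussian and uncorrelated with $u+\bar z$ and $X_i$. It is therefore independent of $(\beta,X_i,y)$. Moreover, $1/\bar h$ is within $O(N^{-1/2})$ in $L^4$ of $1/(s_m-\sigma^2)$. So the term in parentheses equals

$$\sqrt{\frac{\sigma^2s_m}{s_m-\sigma^2}}\;g_2+O(1).$$

The squared coefficient tends to $1/J$, and $\alpha\to(1-t)h/s$. Combining $g_1$ and $g_2$ proves (14).

**Step 4: The error.** By (5) and (13), $\mathbb E[q_iq_i^\top\mid X,\beta,u]\preceq O(1/Z)\,\mathrm{Id}$. Replacing $\xi_i$ by $\tilde\xi_i=X_i\epsilon_i+\theta g$ therefore changes $(\sum_i\mathbb Ee_i^2)^{1/2}$ by $O(\sqrt{m/Z})\to0$.

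We have $\mathrm{Id}-jR_iX_i^\top X_i=R_iR_i(s_m)^{-1}$. Using (6),

$$\begin{aligned}\mathbb E\big(x_i^\top\epsilon_i-j\langle p_i,\tilde\xi_i\rangle\big)^2&=\mathbb E\big|R_iR_i(s_m)^{-1}\epsilon_i-j\theta R_iX_i^\top g\big|^2\\&=\mathbb E\operatorname{tr}R_i+(j^2\theta^2-j)\,\mathbb E\operatorname{tr}K_i .\end{aligned}$$

Compression adds the orthogonal term $j\langle q_i-p_i,\tilde\xi_i\rangle$. Again by (6),

$$\mathbb E[\tilde\xi_i\tilde\xi_i^\top\mid X_i]=X_iR_i(s_m)X_i^\top+\theta^2\mathrm{Id}.$$

This matrix has norm at most $s_m+\theta^2$, so $m\,\mathbb E\langle p_i,\tilde\xi_i\rangle^2=O(1)$. Its trace is at most $N(\theta^2+s_md/N)$, and $\theta^2+s_md/N\to1/J_n$. By (13),

$$\limsup\sum_i\mathbb E\langle q_i-p_i,\tilde\xi_i\rangle^2\le\frac{1-\delta}\delta\,\frac Q{J_n}.$$

Since $\lim\theta^2\le1/J_n$ and $j=\delta J_n$,

$$\limsup\sum_i\mathbb Ee_i^2\le L+Q\Big(\frac{j^2}{J_n}-j+\frac{1-\delta}\delta\frac{j^2}{J_n}\Big)=L .\qquad\square$$

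### A.5 Proof of Proposition 1

The ratio $\|X\|/\sqrt Z$ has bounded moments of all orders, and it is at most $2+\sqrt n$ with probability tending to one. Both facts follow from the Gaussian bound $\Pr(\|X\|>\sqrt N+\sqrt Z+a)\le e^{-a^2/2}$. Choose $c\in(0,h)$, depending only on $(n,\sigma^2)$, so that $\gamma=c/Z$ satisfies $\gamma\|\Omega\|\le1$ with probability tending to one. Note that $\gamma\Omega\succeq(c/h)\mathrm{Id}$.

Fix $\eta\in(0,1)$ and start from $\beta^0=0$. In round $\ell$, firm $i$ rounds each coordinate of $X_i\beta_i^\ell$ to an adjacent multiple of $\eta/\sqrt m$, independently and without bias, and announces the result. The announcements sum to $X\beta^\ell+\Delta^\ell$. Given the data and the past, $\Delta^\ell$ is centered with covariance at most $\eta^2\mathrm{Id}$. Each firm then computes its own block of

$$\beta^{\ell+1}=\beta^\ell-\gamma\big(\lambda\beta^\ell+X^\top(X\beta^\ell+\Delta^\ell-y)/\sigma^2\big).$$

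Equivalently,

$$\beta^{\ell+1}-\bar\beta=(\mathrm{Id}-\gamma\Omega)(\beta^\ell-\bar\beta)-\gamma X^\top\Delta^\ell/\sigma^2 .$$

Iterate a fixed number $T$ of times. The moment bounds and $\mathbb E|\bar\beta|^4=O(1)$ give

$$\limsup\mathbb E|\beta^T-\bar\beta|^2\le h(1-c/h)^{2T}+C_T\eta^2,$$

where $C_T$ depends only on $(n,\sigma^2,T)$. Choose $T$ and then $\eta$ so that the right side is at most $\varepsilon$. Finally, each firm announces $x_i^\top\beta_i^T$ using the rounding fact. The iterates do not depend on $x$, so the resulting forecast has mean squared error $\mathbb E|\beta-\bar\beta|^2+\mathbb E|\beta^T-\bar\beta|^2+o(1)$. This gives the stated value.

For the length, the same moment bounds give

$$\sum_i\mathbb E|X_i\beta_i^\ell|^2\le\mathbb E\big[\|X\|^2|\beta^\ell|^2\big]=O(Z).$$

The $mN$ integers announced in a round thus have average second moment $O(1/\eta^2)$. An integer $k$ has a prefix-free code of length $O(1+\log(1+k^2))$. By Jensen's inequality the expected total length is $O(mN)$, with a constant depending only on $(n,\sigma^2,T,\eta)$. □

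### A.6 Proofs of Theorem 3 and the Corollaries

***Proof of Theorem 3.*** By Lemma 1, $V^{\rm mer}-V^{\rm sep}$ is at least its value at $t=1/2$, which is positive and depends only on $(n,\sigma^2)$. Part 1 follows from the linear bound in Theorem 1 and from Proposition 1.

For part 2, equation (1) gives $h\,\mathcal I(n,t;v)=h-v/n+O(n^{-2})$, uniformly in $t\in[0,1]$ and $v\in[\sigma^2,1]$. Hence

$$n(V^{\rm mer}-V^{\rm sep})\to s-\sigma^2 .$$

Since $J_n\to J$, the bounds $W((1-4^{-b})J)$ and $W((1-4^{-b})J_n)$ both equal $V^{\rm sep}+(s-s_b)/n+o(1/n)$. For $b=0$, the additive forecast takes the place of Theorem 2. Both limits of the share are therefore

$$\frac{s-s_b}{s-\sigma^2}=\frac{(4^b-1)s}{(4^b-1)s+\sigma^2}.\qquad\square$$

***Proof of Corollary 1.*** Choose powers of two $d'\to\infty$ with $d'=o(Z)$ and $Bd'=o(NZ)$. Group the firms into $m'=Z/d'$ coalitions of equal size, and let $G'$ be the public information for the coalitions. The same $\Pi$ is a protocol among them. Since $G'$ is a function of $(X,G)$ and determines $G$,

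$$I(X;\Pi\mid G')\le B=o(m'N).$$

Theorem 1 with $t=0$ and $b=0$ gives $\limsup V(\Pi)\le h\,\mathcal I(n,0;1)$. Conversely, by (6) the additive forecast of the original firms has error

$$Z\,\mathbb E\big(\lambda+|X_1|^2/s_m\big)^{-1}\to\frac1{1/h+n}=h\big(1-\mathcal I(n,0;1)\big).\qquad\square$$

***Proof of Corollary 2.*** For each $Z$, choose a firm $i$ that attains the maximum, and let $Y=\mathbb E[y_0\mid G,\Pi,X_i]$. Append a rounded announcement of $Y$ to the protocol. Disclosure rises by $O(\log N)$ and remains $o(mN)$. Theorem 1 gives $\liminf\mathbb E(y_0-Y)^2\ge1-V^{\rm sep}$. Since $P$ is a function of $G$, Lemma 1 yields

$$\mathbb E(Y-P)^2=\mathbb E(y_0-P)^2-\mathbb E(y_0-Y)^2\to0 .$$

The same orthogonality identity, applied to the merged firm's forecast, gives the second claim. □

***Proof of Corollary 3.*** Construct a protocol in which firm $i$, in round $\ell$, announces $o_{i\ell}$ plus independent $\mathcal N(0,1/m)$ noise. The sums of the announcements have the same joint law with the primitives as the order flows. The closing price is therefore a function of $(G,\Pi)$.

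By the Gaussian maximum-entropy bound, each announcement adds at most

$$\tfrac12\log_2\big(1+m\,\mathbb Eo_{i\ell}^2\big)\le\frac{m\,\mathbb Eo_{i\ell}^2}{2\ln2}$$

to the disclosure. Theorem 1 applies with $b=\tau/(2\ln2)$, for which $4^{-b}=e^{-\tau}$. □
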